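# How the (1+1) ES descends narrow smooth valleys: the runtime is proportional to the total mean curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

The (1+1) evolution strategy (ES) with isotropic mutations is analyzed on narrow smooth valleys, which may be curved and non-convex. We consider a stretch of bounded length on which the slope is of order one, the concavity is limited, and the Hessian varies regularly and has a trace much larger than the dimension. The search starts near the valley floor with a suitably small step size. Let $K$ be the integral, along the gradient line, of the mean curvature of the level sets.

With probability tending to one as the valley narrows, the following holds. In every dimension, the per-step 1/5-rule with constant update factors needs between $cK$ and $CK$ evaluations, where $c$ and $C$ depend on the rule only. If the curvature is spread over many directions and the adaptation rate tends to zero slowly enough, the rule needs $(2.122\ldots+o(1))K$ evaluations. If the narrowness and the number of these directions grow at polynomially related rates, every adaptation of isotropic mutations of bounded length needs at least $(\sqrt{\pi e/2}-o(1))K\approx2.066K$ evaluations. On such valleys the 1/5-rule is thus within 2.7% of the best possible adaptation.

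*Keywords:* Continuous optimization; Evolution strategy; Runtime analysis; Mean curvature

## 1. Introduction

A direct search method learns about an objective function $f:\mathbb R^n\to\mathbb R$ only by evaluating it, and an evolution strategy uses only comparisons of the values. Its runtime is therefore determined by the level sets of $f$. A basic question is which geometric property of the level sets decides it.

For a single step there is a classical, approximate answer. Rechenberg [19] calculated the expected progress on a sphere and in a corridor, and proposed the 1/5-rule as a compromise between the two. Beyer [4,5] extended such calculations to general landscapes by means of the mean curvature of the level set. Straight ridges have been studied by similar approximations and by experiments [17]. A one-step formula does not give a runtime, however, because it does not say where the search goes.

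Jägersküpper [13] overcame this difficulty for

$$\xi\,(x_1^2+\dots+x_{n/2}^2)+x_{n/2+1}^2+\dots+x_n^2,\qquad \xi\to\infty,\ \xi=\mathrm{poly}(n). \tag{1}$$

He proved that a search started near the gentlest descent, where the curvature is largest, stays there and needs $\Theta(\xi n)$ steps per halving of the error. The proof uses the symmetry of (1) to reduce the search space to a plane.

Later work covers more functions. Morinaga et al. bound the convergence rate from below in terms of the smallest eigenvalue and the trace on quadratics [15], and in terms of the strong convexity and smoothness constants beyond quadratics [16]. Glasmachers [10] proves convergence in great generality, Gissler [9] studies linear convergence to local minima, and He [12] gives a worst-case bound for finding a small gradient of a smooth non-convex function. To our knowledge, none of the existing results determines the runtime on a given curved valley, or compares the 1/5-rule with the best adaptation there.

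We do both for narrow valleys. The main tool is an inequality which shows that an elitist step acts like a step of the gradient flow, even if the gradient changes completely within one mutation. Ehrhard's inequality then bounds the duration of this step from below, with a sharp constant that is free of the dimension.

Several ingredients are borrowed. Describing gradient flows by variational inequalities is standard [2,7]. Summing squared step sizes is common in direct search [11], and potentials that penalize a badly adapted step size appear in [1]. Related limit theorems exist for the $(1,\lambda)$ ES, by stochastic approximation [20], and for the Metropolis algorithm on ridged densities [3].

### 1.1. The algorithm

In step $k=0,1,\dots$, the (1+1) ES adds a mutation vector to its search point $x_k$. The step is *successful* if the $f$-value of the mutant is at most $f(x_k)$. In that case the mutant becomes $x_{k+1}$, and otherwise $x_{k+1}=x_k$.

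A mutation is *isotropic* if, given the past and its length, its direction is uniformly distributed. A *Gaussian mutation* is $\sigma_kz$ with $z$ standard normal in $\mathbb R^n$. Fix a target $p\in(0,1/2)$. The *success rule* with rate $\alpha\in(0,1]$ sets

$$\sigma_{k+1}=\sigma_ke^{\vartheta_k},\qquad \vartheta_k=\alpha\,(\mathbb 1\{\text{step }k\text{ is successful}\}-p).$$

For $p=1/5$ this is the per-step 1/5-rule of [14], which is also the subject of [1,15,16]. The choice $\alpha=\frac54\ln2$ gives the factors $2$ and $2^{-1/4}$. (The rule in [13] updates once in $n$ steps.)

### 1.2. The function scenario

We write $\Delta f$ for the trace of the Hessian $\nabla^2f$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

**Definition 1.** Let $\Lambda\ge2$ and $D>0$. Let $f$ be measurable, let $\gamma:[0,2]\to\mathbb R^n$, and let $B_t$ be the open ball of radius $1/\Lambda$ around $\gamma(t)$. The pair $(f,\gamma)$ is a *$(\Lambda,D)$-valley* if $f$ is $C^3$ on the tube $\bigcup_tB_t$, if $\gamma'=-\nabla f(\gamma)$, and if for all $t$ and all $x,y\in B_t$:

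- **(V1)** $1/\Lambda\le|\nabla f(\gamma(t))|\le\Lambda$;
- **(V2)** $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\Lambda(1+|\nabla f(x)|)\,|y-x|^2$;
- **(V3)** $D/\Lambda\le\Delta f(x)\le\Lambda D$ and $\|\nabla^2f(x)-\nabla^2f(y)\|_1\le\Lambda D|x-y|$.

Condition (V2) is a weak substitute for convexity, of the kind used in [7]. It allows the valley to bend. No spectral gap or symmetry is required. Section 5 shows that quadratic penalty functions, among them (1) and Rosenbrock's two-dimensional function with a large coefficient, give valleys.

**Standing assumptions.** We consider a sequence of $(\Lambda,D)$-valleys with $\Lambda$ fixed and $D/n\to\infty$. The dimension $n$ may be fixed or may grow. The start satisfies

$$|x_0-\gamma(0)|=o(1),\qquad f(x_0)\le f(\gamma(0))+o(1),$$

and, for the success rule, $D^{-2}\le\sigma_0\le D^{-3/4}$.

The *runtime* is $N=\min\{k:f(x_k)\le f(\gamma(1))\}$. All proofs remain valid if the target value is changed by $o(1)$. We compare $N$ with the *total mean curvature*

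$$K=\int_0^1\kappa(\gamma(t))\,|\gamma'(t)|\,dt,\qquad \kappa=\operatorname{div}\frac{\nabla f}{|\nabla f|}.$$

Here $\kappa$ is the sum of the principal curvatures of the level set. By the first variation of area, $e^{-K}$ is the factor by which the gradient lines shrink an area element at $\gamma(0)$ on its way to the target level. Neither $N$ nor $K$ changes under increasing transformations of $f$, so the time interval $[0,1]$ is only a normalization.

Finally, let $\varepsilon$ be the supremum of $\|\nabla^2f\|/D$ over the tube. Roughly, at least $1/\varepsilon$ directions share the curvature.

Section 2 collects the tools. Section 3 proves that $N$ is proportional to $K$ in every dimension, for constant $\alpha$. Section 4 determines the constant when $\varepsilon\to0$ and $\alpha\to0$ slowly, and proves the lower bound for arbitrary adaptations under polynomial growth conditions. Section 5 gives examples. Unlike [13], we treat a bounded stretch of the descent, and our probabilities are $1-o(1)$ rather than overwhelming.

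## 2. Preliminaries

Asymptotic notation refers to the sequence of valleys, and all statements are meant for $D/n$ large enough. "W.h.p." means with probability $1-o(1)$. For random quantities, $o(\cdot)$ is meant in probability. Implicit constants may depend on $\Lambda$ and on other fixed parameters. *The numbered constants $c_1,C_1,\dots$ depend at most on $p$ and $\alpha$.*

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\mathsf E_k$ for expectation given the past before step $k$, and $H=H_+-H_-$ for the decomposition of a symmetric matrix into its positive and negative parts. For $z$ standard normal in $\mathbb R^n$, we use three facts.

- **(F1)** (Carbery and Wright [6]) There is an absolute $C_0\ge1$ such that every nonzero polynomial $q$ of degree at most two satisfies $\mathsf P\{|q(z)|\le\theta(\mathsf Eq(z)^2)^{1/2}\}\le C_0\sqrt\theta$ for all $\theta>0$.
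- **(F2)** (Ehrhard [8]) If $q$ is convex, then $a\mapsto\Phi^{-1}(\mathsf P\{q(z)\le a\})$ is concave.
- **(F3)** $|\mathsf E[z\chi]|\le(\mathsf E\chi^2)^{1/2}$ for every real random variable $\chi$, by Cauchy–Schwarz in each direction.

Put $\mathcal K(t)=\int_0^t\Delta f(\gamma(t'))\,dt'$ and $\nu=\nabla f/|\nabla f|$. We have $\kappa|\nabla f|=\Delta f-\nu^\top\nabla^2f\,\nu$, and $\ln|\nabla f(\gamma)|$ has derivative $-\nu^\top\nabla^2f\,\nu$. Hence (V1) and (V3) give

$$K=\mathcal K(1)+O(1)=\Theta(D). \tag{2}$$

For a constant $r\le1/(4\Lambda)$, call $(x,t)$ *admissible* if $t\le3/2$, $|x-\gamma(t)|\le r$ and $f(x)\le f(\gamma(0))+1$.

**Lemma 2.** *On the tube, $f\ge f(\gamma(0))-O(1)$ and $\|\nabla^2f\|_1=O(D)$. If $r$ is small enough, then every admissible $(x,t)$ satisfies the following, where $y=\gamma(t)$, $g=\nabla f(x)$ and $H=\nabla^2f(x)$.*

*(a) $\|H\|_1$, $\operatorname{tr}H_+$ and $\Delta f(x)$ all equal $\Delta f(y)\,(1+O(n/D+|x-y|))$.*

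*(b) $|g|=\Omega(1)$, $|g|=O(\sqrt D)$ and $\|H_-\|=O(|g|)$.*

**Proof.** By (V1) and (V2),

$$f(x)\ge f(\gamma(t))-O(|x-\gamma(t)|)\qquad\text{for }x\in B_t, \tag{3}$$

which gives the lower bound on $f$. Letting the two points in (V2) approach each other shows that $\nabla^2f\succeq-2\Lambda(1+|\nabla f|)I$. Thus $\|\nabla^2f\|_1=\Delta f+O(n)$ on $\gamma$. Now (V3) yields (a) and the bound on $\|\nabla^2f\|_1$.

In particular $|g|=O(D)$. For a large constant $C$, the point $x-g/(CD)$ lies in $B_t$ and improves on $x$ by at least $|g|^2/(2CD)$. This improvement is $O(1)$, so $|g|=O(\sqrt D)$.

Let $h$ be a small constant and put $r=h^2$. By (V1) and (3), $f(\gamma(t+h))\le f(x)-h/\Lambda^2+O(h^2)$. By (V2), $f(\gamma(t+h))\ge f(x)-O(h|g|+h^2)$. Hence $|g|=\Omega(1)$, and the bound on $H_-$ follows. □

We fix this $r$. The next lemma concerns the convex quadratic that will model one mutation.

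**Lemma 3.** *Let $q(z)=v\langle\nu,z\rangle+\frac12z^\top Az$, where $v>0$, $|\nu|=1$, $A\succeq0$ and $\operatorname{tr}A=1$. For $\delta\in(0,1)$, put*

$$\hat p=\mathsf P\{q\le0\},\qquad w=\mathsf P\{-\delta<q\le0\}/\delta .$$

*The following holds with absolute implicit constants.*

*(a) If $\hat p=\Phi(-s)$, then $w\ge2s\varphi(s)-O(\delta)$.*

*(b) $\hat p\ge\frac12-v^{-1/2}$. If $v\le V$, then $\hat p\le\frac12-c(V)$, where $c(V)>0$ depends on $V$ only.*

*(c) With $u=1/(2v)$, we have $\hat p=\Phi(-u)+O(\|A\|^{1/3})$ and $w=2u\varphi(u)+O(\delta+\|A\|^{1/3}/\delta)$.*

**Proof.** Write $\zeta=\langle\nu,z\rangle$ and $Q=z^\top Az$, so that $\mathsf EQ=1$ and $\mathsf Eq=1/2$.

(a) The function $\psi(a)=\Phi^{-1}(\mathsf P\{q\le a\})$ is concave by (F2), and $\psi(q)$ is standard normal. Jensen's inequality gives $\psi(1/2)\ge0$. Since $\psi(0)=-s$, concavity forces $\psi(-\delta)\le-s-2s\delta$. Hence

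$$w\ge\frac{\Phi(-s)-\Phi(-s-2s\delta)}\delta=2s\varphi(s)-O(\delta).$$

(b) We have $\hat p\ge\mathsf P\{v\zeta\le-\sqrt v\}-\mathsf P\{Q/2>\sqrt v\}\ge\frac12-v^{-1/2}$.

For the second claim, the symmetry $z\mapsto-z$ gives $\hat p=\frac12\mathsf P\{Q\le2v|\zeta|\}$. Given $\zeta$, the mean of $Q$ is $b\zeta^2+1-b$, where $b=\nu^\top A\nu\in[0,1]$. By (F1), $Q$ exceeds $\theta=(2C_0)^{-2}$ times this mean with conditional probability at least $1/2$. This threshold exceeds $2V|\zeta|$ if $b\le1/2$ and $|\zeta|<\theta/(4V)$, and also if $b>1/2$ and $|\zeta|>4V/\theta$.

(c) Since $\operatorname{Var}Q\le2\|A\|$, we have $|Q-1|\le\|A\|^{1/3}$ except with probability $O(\|A\|^{1/3})$. As $u\varphi(u)$ is bounded, it follows that $\mathsf P\{q\le-a\}=\Phi(-u(1+2a))+O(\|A\|^{1/3})$ for $0\le a\le1$. Take $a=0$ and $a=\delta$. □

## 3. Valleys in any dimension

### 3.1. The effect of a single step

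Let $(x,t)$ be admissible, with $y,g,H$ as in Lemma 2. Consider a Gaussian mutation with $\sigma\le(nD)^{-1/4}$, so that $n\sigma^2=o(1)$. Let $P$ be its success probability and $x^+$ the next search point.

We realize $\sigma z$ as the value at time $\sigma^2$ of a Brownian motion $W$. The step is *local*, an event denoted by $\mathcal L$, if $|W|\le r$ up to that time. By Doob's inequality, $\mathcal L$ fails with probability $O(n\sigma^2)$.

Put $\Delta^+=\operatorname{tr}H_+$ and

$$q(z)=\frac{\sigma\langle g,z\rangle+\frac12\sigma^2z^\top H_+z}{\sigma^2\Delta^+}.$$

This has the form of Lemma 3 with $v=|g|/(\sigma\Delta^+)$. We take $\hat p$ and $w$ from that lemma and define the *duration* of the step as

$$\eta=w/\Delta^+=O(1/(\delta D)).$$

**Lemma 4.** *Let $\rho(m)=f(x+m)-f(x)-\langle g,m\rangle-\frac12m^\top Hm$.*

*(a) $\mathsf E[|\nabla\rho(\sigma z)|^2;\mathcal L]=O(D^2n\sigma^4)$ and $\mathsf E[\rho(\sigma z)^2;\mathcal L]=O(D^2n\sigma^6)$.*

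*(b) The success event and $\{q\le0\}$ differ with probability $O((n\sigma)^{1/3})$.*

*(c) There is $c_1>0$ such that, if $P\ge p/28$, then with probability at least $p/56$ the step is local and decreases $f$ by at least $c_1\sigma^2\Delta f(x)$.*

**Proof.** (a) For $|m|\le r$, (V3) bounds $\|\nabla^2\rho(m)\|_F$ and $|\Delta\rho(m)|$ by $\Lambda D|m|$, and $|\nabla\Delta\rho(m)|$ by $\Lambda D$. Stop $W$ at radius $r$. Itô's formula gives

$$\nabla\rho(W)=\int\nabla^2\rho\,dW+\tfrac12\int\nabla\Delta\rho\,dt,\qquad \rho(W)=\int\langle\nabla\rho,dW\rangle+\tfrac12\int\Delta\rho\,dt .$$

Up to time $\sigma^2$ we have $\mathsf E|W|^2\le n\sigma^2$. The Itô isometry yields the first bound at all these times, and then the second.

(b) On $\mathcal L$, the normalized change $(f(x+\sigma z)-f(x))/(\sigma^2\Delta^+)$ differs from $q(z)$ by

$$\frac{\rho(\sigma z)-\frac12\sigma^2z^\top H_-z}{\sigma^2\Delta^+}.$$

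Its mean absolute value on $\mathcal L$ is $O(\sigma\sqrt n+n|g|/D)=O(n\sigma(1+v))$. On the other hand, $(\mathsf Eq^2)^{1/2}\ge\max\{v,1/2\}$. By Markov's inequality and (F1), the events differ with probability $O(n\sigma/\theta+\sqrt\theta+n\sigma^2)$. We may assume $n\sigma\le1$, and we choose $\theta=(n\sigma)^{2/3}$.

(c) The polynomial $\sigma\langle g,z\rangle+\frac12\sigma^2z^\top Hz$ has mean $\sigma^2\Delta f(x)/2$. By (F1), for small $c_1$ its absolute value exceeds $2c_1\sigma^2\Delta f(x)$ except with probability at most $p/112$. By (a), the step is local with $|\rho(\sigma z)|\le c_1\sigma^2\Delta f(x)$ except with probability $o(1)$. Every success outside these two exceptional events has the claimed gain. □

By (V2), the gradient flow satisfies

$$\tfrac{d}{dt}|\gamma-y|^2\le-2(f(\gamma)-f(y))+O(|\gamma-y|^2)$$

for each nearby point $y$. We now show that the ES obeys the same inequality with time step $\eta$.

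**Lemma 5.** *We have $|\mathsf Ex^+-x|\le\sigma$ and*

$$\mathsf E|x^+-y|^2\le(1+O(\eta+\sigma))\,|x-y|^2-2\eta\,(f(x)-f(y))+e,$$

*where $e=O\big(n\sigma^2+\sigma(n\sigma)^{1/6}+\sigma\delta^{1/4}+\sigma(\sigma+D^{-1/2})/\delta\big)$. The implicit constants do not depend on $\delta$.*

**Proof.** The first claim is (F3). Let $\chi(a)$ be $1$ for $a\le-\delta$, $0$ for $a\ge0$, and linear in between. The band $\{-\delta<q\le0\}$ has probability $\delta w$, which is $O(\sqrt\delta)$ by (F1). Let $\bar z$ be the conditional mean of $z$ on the band, or $0$ if $w=0$. Put $m=\sigma\bar z$.

Because $\nabla q$ is affine, Gaussian integration by parts gives

$$\sigma\,\mathsf E[z\,\chi(q(z))]=-\sigma w\,\nabla q(\bar z)=-\eta\bar g,\qquad\text{where }\bar g=g+H_+m .$$

By (F3) and Lemma 4(b), we get $\eta|\bar g|\le\sigma$ and

$$\mathsf Ex^+-x=-\eta\bar g+O\big(\sigma(n\sigma)^{1/6}+\sigma\delta^{1/4}\big).$$

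Also $\mathsf E|x^+-x|^2\le n\sigma^2$.

Put $\omega=|g||m|+D|m|^2$. By (F3), both $\delta w|\bar z|$ and $\delta w|\bar z|^2$ are at most $1$. With $|g|=O(\sqrt D)$, this gives $\eta\omega=O(\sigma(\sigma+D^{-1/2})/\delta)$. It therefore suffices to prove

$$\langle\bar g,x-y\rangle\ge f(x)-f(y)-O(1+|\bar g|)\,|x-y|^2-O(\omega). \tag{4}$$

If $|m|>r$, then $1+|\bar g|=O(\omega)$, and (4) holds because $f(x)-f(y)=O(1)$.

If $|m|\le r$, then $\bar x=x+m$ lies in $B_t$. By Taylor's formula and Lemma 2, each of

$$|\nabla f(\bar x)-\bar g|,\qquad|f(\bar x)-f(x)|,\qquad(1+|\nabla f(\bar x)|)\,|m|$$

is $O(\omega)$. Condition (V2) at $\bar x$ gives

$$\langle\nabla f(\bar x),\bar x-y\rangle\ge f(\bar x)-f(y)-2\Lambda(1+|\nabla f(\bar x)|)(|x-y|^2+|m|^2).$$

Substituting the three estimates yields (4). □

### 3.2. The behavior over many steps

Given durations $\eta_k\ge0$ that are known before step $k$, define

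$$t_k=\sum_{j<k}\eta_j,\qquad y_k=\gamma(t_k),\qquad \Delta_k=\Delta f(y_k),$$

$$R_k=|x_k-y_k|^2,\qquad b_k=f(x_k)-f(y_k).$$

Let $M$ be a constant. The next lemma applies to any mutation operator.

**Lemma 6.** *Let $\tau\le\lceil MD\rceil$ be a stopping time such that $(x_k,t_k)$ is admissible for $k<\tau$. Suppose that w.h.p. $\tau=\lceil MD\rceil$ or $(x_\tau,t_\tau)$ is inadmissible. Suppose further that, for $k<\tau$, there are $a_k,e_k\ge0$, known before step $k$, such that*

$$\eta_k\le\bar\eta=o(1),\qquad|\mathsf E_kx_{k+1}-x_k|\le a_k,$$

$$\mathsf E_k|x_{k+1}-y_k|^2\le(1+O(\eta_k+a_k))R_k-2\eta_kb_k+e_k,$$

*where $\mathsf E\sum_{k<\tau}a_k=O(1)$ and $\mathsf E\sum_{k<\tau}e_k=o(1)$. Then:*

*(a) $\max_{k\le\tau}R_k=o(1)$ and $\max_{k\le\tau}|b_k|=o(1)$.*

*(b) Let $c>2\Lambda/M$ be a constant. If $\sum_{j<k}\eta_j\Delta_j\ge ck-o(D)$ uniformly in $k\le\tau$, then w.h.p. $t_\tau>3/2$ and $N\le(1+o(1))K/c$. If instead $\sum_{j<k}\eta_j\Delta_j\le ck+o(D)$, then w.h.p. $N\ge(1-o(1))K/c$.*

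**Proof.** (a) We start from the identity

$$R_{k+1}=|x_{k+1}-y_k|^2+\big(|x_k-y_{k+1}|^2-R_k\big)-2\langle x_{k+1}-x_k,\,y_{k+1}-y_k\rangle .$$

The last term has conditional mean $O(a_k\eta_k)$. For $t_k\le t\le t_{k+1}$, the derivative of $|x_k-\gamma(t)|^2$ is $2\langle\nabla f(\gamma(t)),x_k-\gamma(t)\rangle$. It is at most $2b_k+O(R_k+\eta_k)$ by (V2), and at most $2\Lambda\sqrt{R_k}+O(\eta_k)$ by (V1). Using the smaller bound, we obtain, for a constant $C$,

$$\mathsf E_kR_{k+1}\le(1+C(\eta_k+a_k))R_k-2\eta_k\big(b_k-\Lambda\sqrt{R_k}\big)_++e_k',$$

where $e_k'=e_k+C\bar\eta(\eta_k+a_k)$. Note that $\mathsf E\sum_{k<\tau}e_k'=o(1)$.

Let $\Pi_k=\prod_{j<k}(1+C(\eta_j+a_j))$ and

$$U_k=\frac{R_k}{\Pi_k}+\sum_{j<k}\frac{2\eta_j(b_j-\Lambda\sqrt{R_j})_+}{\Pi_{j+1}} .$$

Then $U_k\ge0$, $U_0=o(1)$ and $\mathsf E_kU_{k+1}\le U_k+e_k'$. Optional stopping gives $\max_{k\le\tau}U_k=o(1)$. Since $\Pi_\tau$ is bounded in probability, we get $\max R_k=o(1)$ and $\sum_{j<\tau}\eta_j(b_j)_+=o(1)$.

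By (3), $b_k\ge-o(1)$. Suppose that $b_k\ge\beta$ for a constant $\beta>0$. Elitism gives $b_j\ge\beta-\Lambda^2(t_k-t_j)$ for $j\le k$. As $b_0=o(1)$, this implies $t_k\ge\beta/\Lambda^2-o(1)$. The steps with $t_k-t_j\le\beta/(2\Lambda^2)$ then contribute at least $\beta^2/(4\Lambda^2)-o(1)$ to $\sum\eta_j(b_j)_+$. W.h.p. this does not happen.

(b) By (a), w.h.p. $\tau=\lceil MD\rceil$ or $t_\tau>3/2$. By (a) and (V1), for each constant $\beta>0$ the following holds w.h.p. for all $k\le\tau$: if $t_k\le1-\beta$ then $k<N$, and if $t_k\ge1+\beta$ then $k\ge N$. Moreover, by (V3),

$$\sum_{j<k}\eta_j\Delta_j=\mathcal K(t_k)+o(D),\qquad\mathcal K(t_k)\le2\Lambda D .$$

Under the first hypothesis, $\tau=\lceil MD\rceil$ is therefore excluded, and the first $k$ with $t_k\ge1+\beta$ satisfies $ck\le\mathcal K(1+\beta)+o(D)$. Under the second, the clock cannot pass $1-\beta$ before step $\mathcal K(1-\beta)/c-o(D)$, which is smaller than $MD$. Let $\beta\to0$ and use (2). □

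We now turn to the success rule, assuming that $\alpha\sqrt D\to\infty$. Choose $\delta=o(1)$ with $\delta\ge D^{-1/4}$, and use the durations of Section 3.1. Quantities from that section receive the index $k$. Let $\tau$ be the first $k$ at which one of the following holds:

- $k\ge MD$;
- $(x_k,t_k)$ is inadmissible;
- $\sigma_k>(nD)^{-1/4}$;
- step $k-1$ was not local.

Let $I_k$ indicate that step $k$ is local and gains at least $c_1\sigma_k^2\Delta f(x_k)$.

**Lemma 7.** *We have $\mathsf E\sum_{k\le\tau}\sigma_k^2=O(1/D)$, and Lemma 6 applies with $a_k=\sigma_k$. Moreover, uniformly in $j\le l\le\tau$,*

$$\sum_{j\le k<l}\sigma_k\le C_2\sum_{j\le k<l}\sigma_kI_k+o(1). \tag{5}$$

**Proof.** For $i\in\{1,2\}$,

$$\mathsf E_k\sigma_{k+1}^i/\sigma_k^i=e^{-i\alpha p}\big(1+P_k(e^{i\alpha}-1)\big)\le1-\alpha p/2+7\alpha P_k .$$

Distinguish whether $P_k<p/28$, and use Lemma 4(c). With $C_1=392/p$ we obtain

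$$\mathsf E_k\Big[\frac{\sigma_{k+1}^i-\sigma_k^i}{\alpha}-C_1\sigma_k^iI_k\Big]\le-\frac p4\,\sigma_k^i . \tag{6}$$

The total gain inside the tube is $O(1)$, so $\sum_{k<\tau}\sigma_k^2I_k=O(1/D)$ surely. Sum (6) for $i=2$ and use $\sigma_0^2/\alpha=O(1/D)$ and $\sigma_\tau\le3\sigma_{\tau-1}$. This proves the first claim.

Consequently, the last two reasons for stopping have probability $o(1)$. Hölder's inequality gives

$$\mathsf E\sum_{k<\tau}\sigma_k=O(1),\qquad \mathsf E\sum_{k<\tau}\sigma_k(n\sigma_k)^{1/6}=O\big((n/D)^{1/6}\big),\qquad \mathsf E\sum_{k<\tau}(n\sigma_k)^{1/3}=o(D). \tag{7}$$

So the errors in Lemma 5 have expected sum $o(1)$, and Lemma 6 applies.

For $i=1$, the bracket in (6) is $O(\sigma_k)$. Its centered partial sums form a martingale of variance $O(1/D)$, so they are uniformly $o(1)$. Also $\max_k\sigma_k/\alpha=o(1)$. Summing from $j$ to $l-1$ gives (5) with $C_2=4C_1/p$. □

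By Lemma 6(a), we may additionally stop when $R_k$ exceeds a suitable threshold of size $o(1)$. W.h.p. this leaves $\tau$ unchanged. We do so from now on. Then, for $k<\tau$, the three quantities in Lemma 2(a) equal $(1+o(1))\Delta_k$ surely.

It remains to show that the step size is usually well adapted. Put

$$v_k=\frac{|g_k|}{\sigma_k\Delta_k},$$

which agrees with the parameter $v$ of Section 3.1 up to a factor $1+o(1)$. In a local step, let $Z_k$ be the length of $(\nabla f(x_k+\sigma_kz)-g_k)/(\sigma_k\Delta_k)$, and let $Z_k'$ be the absolute value of its component along $g_k$. In other steps let both be zero. Lemma 4(a) and $\|H\|_F^2\le\|H\|\,\|H\|_1$ give

$$\mathsf E_kZ_k^2\le3,\qquad \mathsf E_k[Z_k'+Z_k^2]=O(\varepsilon+\sigma_k\sqrt n). \tag{8}$$

**Lemma 8.** *For a constant $B>0$, put $\lambda_k=v_k^2/(B^2+v_k^2)$ and*

$$\Gamma_k=\ln\big((1-\lambda_k)e^{\vartheta_k}+\lambda_ke^{-\vartheta_k}\big)+\min\Big\{\frac{2Z_k}B,\ \frac{Z_k'}B+\frac{Z_k^2}{B^2}\Big\}.$$

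*Then surely $\sum_{j<k}\Gamma_j\ge-O(\ln D)$ for all $k\le\tau$.*

**Proof.** Consider the potential

$$Y_k=\ln\Big(B^2\sigma_k+\frac{|g_k|^2}{\sigma_k\Delta_k^2}\Big)=\ln\sigma_k+\ln(B^2+v_k^2).$$

We have $Y_0\le O(\ln D)$. For $k<\tau$, Lemma 2(b) gives $Y_k\ge\ln(2B|g_k|/\Delta_k)\ge-O(\ln D)$.

For $k+1<\tau$, update first $\sigma$, then $g$, then $\Delta$. The first update changes $Y$ by the logarithm in $\Gamma_k$.

The gradient changes only after a success, when $\sigma$ has grown. So the second update raises the current value $v$ by at most $Z_k$, and $v^2$ by at most $2vZ_k'+Z_k^2$. Hence it raises $\ln(B^2+v^2)$ by at most the minimum in $\Gamma_k$.

The third update contributes $O(\eta_k)$, which sums to $O(1)$. Summing over the steps proves the claim for $k<\tau$. It extends to $k=\tau$ because $\Gamma_{\tau-1}\ge-1$. □

**Theorem 9.** *Fix $p\in(0,1/2)$ and $\alpha\in(0,1]$. There are $c,C>0$, depending only on $p$ and $\alpha$, such that under the standing assumptions the success rule satisfies $cK\le N\le CK$ w.h.p.*

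The constants depend neither on the dimension nor on the valley, not even on $\Lambda$.

**Proof.** *Upper bound.* Let $B$ be large. Call step $k$ *good* if $\hat p_k\ge p/2$ and $v_k\le B^2$. By Lemma 3(b), a step that is not good is of one of two kinds.

- If $v_k>B^2$, then $\hat p_k\ge\frac12-2/B$, and the logarithm in $\Gamma_k$ is at most $-\vartheta_k+7(1-\lambda_k)\le-\vartheta_k+7/B^2$.
- If $\hat p_k<p/2$, then $v_k\le17$, and the logarithm is at most $\vartheta_k+7\lambda_k\le\vartheta_k+7\cdot17^2/B^2$.

We have $\mathsf E_k\vartheta_k=\alpha(\hat p_k-p)+O((n\sigma_k)^{1/3})$ by Lemma 4(b), and $\mathsf E_k[2Z_k/B]\le4/B$ by (8). Put $c_2=\alpha\min\{p,1-2p\}/4$. We can choose $B$, depending only on $p$ and $\alpha$, so that $\mathsf E_k\Gamma_k\le2$ always, and

$$\mathsf E_k\Gamma_k\le-c_2+O((n\sigma_k)^{1/3})\qquad\text{if step }k\text{ is not good.}$$

By (8), the martingale $\sum(\Gamma_j-\mathsf E_j\Gamma_j)$ has variance $O(D)$, so it is uniformly $o(D)$. Lemma 8 and (7) now show that at least $c_2k/3-o(D)$ of the first $k$ steps are good, uniformly in $k\le\tau$.

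In a good step, $p/2\le\hat p_k\le\frac12-c(2B^2)$ by Lemma 3(b). Lemma 3(a) then gives $\eta_k\Delta_k\ge c_3>0$. The upper bound follows from Lemma 6(b) with $M$ large enough. That lemma also gives $t_\tau>3/2$ w.h.p.

*Lower bound.* The function $\ln|\nabla f(\gamma)|$ is bounded, and by (V2) its derivative is bounded above. So its total variation is $O(1)$.

Split $[0,1]$ into $J$ equal intervals. Discard the last one, and those on which $|\nabla f(\gamma)|$ varies by more than a factor of two. The number of discarded intervals is bounded independently of $J$. For a large constant $J$, the others carry at least half of $\mathcal K(1)$, and on each of them $\Delta f(\gamma)$ varies by at most a factor of two.

Consider one such interval $[t',t'']$. Let $G$ and $\Delta_{\min}$ be the minima of $|\nabla f(\gamma)|$ and $\Delta f(\gamma)$ on it. Put

$$d=f(\gamma(t'))-f(\gamma(t''))\ge G^2/J,\qquad \ell=|\gamma(t')-\gamma(t'')|\le\Lambda/J .$$

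By (V2), $d\le2G\ell+O(\ell^2)\le3G\ell$ if $J$ is large.

Let $j$ and $l$ be the first indices with $t_j\ge t'$ and $t_l\ge t''$. The martingale part of $(x_k)$ has second moment at most $n\,\mathsf E\sum\sigma_k^2=o(1)$. Hence Lemmas 5 and 6(a) give $\ell\le\sum_{j\le k<l}\sigma_k+o(1)$. Lemma 6(a) also shows that these steps gain $d+o(1)$ in total, so

$$\sum_{j\le k<l}\sigma_k^2I_k\le(1+o(1))\frac d{c_1\Delta_{\min}} .$$

By (5) and the Cauchy–Schwarz inequality,

$$\frac{d^2}{9G^2}\le\ell^2\le(1+o(1))\,C_2^2\,(l-j)\,\frac d{c_1\Delta_{\min}} .$$

Thus w.h.p. $l-j\ge c_4\Delta_{\min}/J\ge\frac12c_4(\mathcal K(t'')-\mathcal K(t'))$, where $c_4=c_1/(10C_2^2)$. These steps precede $N$, since $t''\le1-1/J$. Summing over the intervals gives $N\ge c_4\mathcal K(1)/4$. □

If the target success probability is met exactly, the upper bound has an explicit constant in every dimension. Put

$$s=\Phi^{-1}(1-p),\qquad C_p=\frac1{2s\varphi(s)} .$$

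In particular, $C_{1/5}=2.122\ldots$

**Theorem 10.** *Under the standing assumptions, let $\sigma_k$ be the least step size for which a Gaussian mutation of $x_k$ has success probability $p$. Then $N\le(C_p+o(1))K$ w.h.p.*

**Proof.** At an admissible point, the success probability is continuous in $\sigma$ and tends to $1/2$ as $\sigma\to0$. It is below $p$ at $\sigma=C/\sqrt D$ for a large constant $C$, since otherwise Lemma 4(c) would contradict the lower bound on $f$ in the tube. So $\sigma_k$ exists and is $O(D^{-1/2})$.

Define $\tau$ as before. Lemma 4(c) gives

$$\mathsf E\sum_{k<\tau}\sigma_k^2\le\frac{56}p\,\mathsf E\sum_{k<\tau}\sigma_k^2I_k=O(1/D).$$

Hence (7) holds and Lemma 6 applies, as in the proof of Lemma 7. By Lemma 4(b) and (7), $\hat p_k=p+o(1)$ in all but $o(D)$ steps. In those steps, Lemma 3(a) gives $\eta_k\Delta_k\ge2s\varphi(s)-o(1)$. Apply Lemma 6(b). □

## 4. Valleys whose curvature is spread over many directions

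When $\varepsilon\to0$, the success rule itself attains the constant of Theorem 10.

**Theorem 11.** *In addition to the standing assumptions, let $\alpha\to0$ and $(\varepsilon+D^{-1/2})/\alpha\to0$. Then the success rule with target $p$ satisfies $N=(C_p+o(1))K$ w.h.p.*

**Proof.** Take $\delta=\max\{\varepsilon^{1/6},D^{-1/4}\}$ and $B=1/(2s)$, and put $u_k=1/(2v_k)$. Lemma 3(c), with $\|A\|=O(\varepsilon)$, and Lemma 4(b) give, uniformly for $k<\tau$,

$$P_k=\Phi(-u_k)+o(1)+O((n\sigma_k)^{1/3}),\qquad \eta_k\Delta_k=2u_k\varphi(u_k)+o(1). \tag{9}$$

The logarithm in $\Gamma_k$ is at most $(1-2\lambda_k)\vartheta_k+\alpha^2/2$. With (8), this yields

$$\mathsf E_k\Gamma_k\le-\alpha(2\lambda_k-1)(P_k-p)+O(\alpha^2+\varepsilon+\sigma_k\sqrt n).$$

Take expectations in Lemma 8, divide by $\alpha$, and use (7) and (9). Since $2\lambda_k-1=(s^2-u_k^2)/(s^2+u_k^2)$, we obtain

$$\mathsf E\sum_{k<\tau}\frac{s^2-u_k^2}{s^2+u_k^2}\,\big(\Phi(-u_k)-\Phi(-s)\big)\le o(D)+\frac{O(\ln D+\varepsilon D+\sqrt n)}\alpha=o(D).$$

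The summand is nonnegative, and it is bounded away from zero when $u_k$ lies outside a fixed neighborhood of $s$. So $u_k=s+o(1)$ in all but $o(D)$ steps. Since $u\varphi(u)$ is bounded, (9) gives

$$\sum_{j<k}\eta_j\Delta_j=2s\varphi(s)\,k+o(D)$$

uniformly in $k\le\tau$. Both parts of Lemma 6(b) apply. □

The constant $C_p$ is smallest at $s=1$, that is, at $p=\Phi(-1)\approx0.159$. There it equals $\sqrt{\pi e/2}=2.066\ldots$ We now show that no other adaptation does better.

**Theorem 12.** *In addition to the standing assumptions, let $\varepsilon$ and $n/D$ both be $D^{-\Omega(1)}$. Let the (1+1) ES use isotropic mutations of length at most $1/(2\Lambda)$. The lengths may be chosen in any way, even with full knowledge of $f$ and of the past. Then w.h.p.*

$$N\ge\big(\sqrt{\pi e/2}-o(1)\big)K .$$

*If all sublevel sets of $f$ are convex, the restriction on the lengths can be dropped.*

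**Proof.** We include the length $\ell$ of the next mutation in the past. Consider an admissible point, and write the mutation as $\sigma z$, where $\sigma=\ell/\sqrt n$ and $z$ is uniform on the sphere of radius $\sqrt n$. Put

$$L=\ln D,\qquad\zeta=\langle g,z\rangle/|g|,\qquad u=\sigma\Delta f(x)/(2|g|).$$

Call a probability *negligible* if it is $D^{-\omega(1)}$.

By (V3), $1/n\le\Lambda\varepsilon=D^{-\Omega(1)}$. The density of $\zeta$ is proportional to $(1-\zeta^2/n)^{(n-3)/2}$, so it equals $(1\pm D^{-\Omega(1)})\varphi$ on $[-L,L]$. Also $\mathsf P\{\zeta\ge a\}\le e^{-a^2/2}$ for $a\ge0$, and the same holds for every other unit direction.

*The change of $f$.* Realize $\sigma z$ as $W(T)$, where $T$ is the time at which a Brownian motion $W$ reaches radius $\ell$.

Let $X$ be a continuous vector martingale with $X_0=0$ and total quadratic variation $\langle X\rangle\le V$. Then $\mathsf P\{\sup|X|\ge L\sqrt V\}\le2e^{-L^2/2}$, because $\cosh(\theta|X|)e^{-\theta^2\langle X\rangle/2}$ is a supermartingale for every $\theta$ (cf. [18]).

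We apply this three times, up to time $\min\{T,2\sigma^2\}$ and stopping if an earlier estimate fails. Except with negligible probability:

1. $|W(t)|^2-nt=O(\sigma^2\sqrt n\,L)$, and hence $T=\sigma^2(1+O(L/\sqrt n))$.
2. $\nabla f(x+W)-g=\int\nabla^2f\,dW+\frac12\int\nabla\Delta f\,dt$ has length $O(\sqrt\varepsilon D\sigma L)$. Here we use $\|\nabla^2f\|_F^2=O(\varepsilon D^2)$ and $\sigma=O(\sqrt\varepsilon)$.
3. $\int\langle\nabla f(x+W)-g,dW\rangle=O(\sqrt\varepsilon D\sigma^2L^2)$.

Itô's formula then gives

$$f(x+\sigma z)-f(x)=\sigma|g|\zeta+\tfrac12\int_0^T\Delta f(x+W)\,dt+O(\sqrt\varepsilon D\sigma^2L^2).$$

The right side is at least $\sigma|g|(\zeta+\Omega(u))$. So for $u>L^2$, the success probability is negligible.

For $u\le L^2$, Lemma 2(b) gives $\ell=O(L^2\sqrt{n/D})=D^{-\Omega(1)}$. By (V3), except with negligible probability,

$$f(x+\sigma z)-f(x)=\sigma|g|\,\big(\zeta+u\pm D^{-\Omega(1)}\big). \tag{10}$$

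*The hypotheses of Lemma 6.* If $u>3\sqrt L$, the success probability is $O(D^{-4})$. We then take $\eta=0$ and $a,e=O(D^{-4})$.

Now let $u\le3\sqrt L$, so that $\varphi(u)\ge D^{-5}$. By (10), the success event and $\{\zeta\le-u\}$ differ with probability $D^{-\Omega(1)}\varphi(u)$. Any fixed component of $z$ is at most $L$ in absolute value, except with negligible probability. Therefore

$$\mathsf Ex^+-x=-\eta g+O\big(D^{-\Omega(1)}\sigma\varphi(u)\big),\qquad \eta:=\frac{\sigma\varphi(u)}{|g|}=\frac{2u\varphi(u)}{\Delta f(x)} .$$

Also $\mathsf E|x^+-x|^2=O(n\sigma^2\varphi(u))$. By (V2) at $x$, the one-step hypotheses of Lemma 6 hold with

$$a=2\sigma\varphi(u),\qquad e=O\big(D^{-\Omega(1)}a+n\sigma^2\varphi(u)\big).$$

The event $\zeta\le-u-1/(1+u)$ has probability $\Omega(\varphi(u)/(1+u))$. On it, (10) gives a gain of at least $\sigma|g|/(2+2u)$. So the expected gain is $\Omega(D\sigma^2\varphi(u)/(1+u)^3)$.

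Let $\tau$ be the first $k$ at which $k\ge MD$ or $(x_k,t_k)$ is inadmissible. All mutants before $\tau$ lie in the tube, so the total gain is $O(1)$. Summing over the steps $k<\tau$ with $u_k\le3\sqrt L$, we get

$$\mathsf E\sum\frac{\sigma_k^2\varphi(u_k)}{(1+u_k)^3}=O(1/D).$$

As $(1+u)^3\varphi(u)$ is bounded, $\mathsf E\sum a_k^2=O(1/D)$, and so $\mathsf E\sum a_k=O(1)$. Furthermore, $\mathsf E\sum e_k=O(D^{-\Omega(1)}+nL^{3/2}/D)=o(1)$.

*Conclusion.* Lemma 6 applies. Every step satisfies

$$\eta_k\Delta f(x_k)\le\max_u2u\varphi(u)=\sqrt{2/(\pi e)},$$

and $\Delta f(x_k)=(1+o(1))\Delta_k$ uniformly by Lemma 6(a). Lemma 6(b), with $M$ large, gives the claim.

If the sublevel sets are convex, a longer mutation succeeds only if its truncation to length $1/(2\Lambda)$ does. The truncation has $u=\Omega(\sqrt{D/n})>L^2$. So w.h.p. all longer mutations before $\tau$ fail, and they can be treated as idle steps. □

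Since $C_{1/5}/\sqrt{\pi e/2}<1.027$, the 1/5-rule loses less than 2.7% wherever both theorems apply.

Some condition on $\varepsilon$ is needed in Theorem 12. On $\xi x_1^2+x_2^2$, at values of order one, a mutation of small constant length lands close to the floor and gains a constant with probability $\Omega(\xi^{-1/2})$. Such mutations need $O(\sqrt\xi)$ steps in expectation, whereas $K=\Theta(\xi)$.

## 5. Penalty landscapes

Let $h:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$, where $m=\Omega(n)$. For fixed $n$ this only means $m\ge1$. Let $\gamma_0:[0,2]\to\{F=0\}$ be a gradient line of the restriction of $h$ to $\{F=0\}$, with speed $\Omega(1)$.

In a neighborhood of $\gamma_0$ of constant radius, assume the following:

- $h$ and $F$ are $C^3$;
- their first three derivatives have norm $O(1)$ as multilinear maps;
- the $m$ singular values of the Jacobian $F'$ are $\Omega(1)$.

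**Proposition 13.** *Let $f=h+\xi|F|^2$ with $\xi\to\infty$, and let $\gamma$ be its gradient line from $\gamma_0(0)$. Then $(f,\gamma)$ is a $(\Lambda,\xi n)$-valley for a constant $\Lambda$. Moreover, $\varepsilon=O(1/n)$, $f(\gamma(1))=h(\gamma_0(1))+o(1)$, and*

$$K=(2+o(1))\,\xi\int_0^1\|F'(\gamma_0(t))\|_F^2\,dt .$$

**Proof.** From $\nabla f=\nabla h+2\xi F'^\top F$ we get $\xi|F|=O(1+|\nabla f|)$. Together with

$$|F(y)|^2\ge|F(x)|^2+2\langle F(x),F'(x)(y-x)\rangle-O(|F(x)|\,|y-x|^2),$$

this gives (V2).

The second and third derivatives of $f$ have norm $O(\xi)$. Also

$$\Delta f=2\xi\|F'\|_F^2+O(n+\xi n|F|),\qquad\|F'\|_F^2=\Theta(n).$$

So (V3) and the bound on $\varepsilon$ hold within a small constant distance of $\gamma_0$.

While $\gamma$ stays there, $(|F(\gamma)|^2)'\le O(|F(\gamma)|)-\Omega(\xi|F(\gamma)|^2)$. Hence $|F(\gamma)|=O(1/\xi)$ and $|\nabla f(\gamma)|=O(1)$. Both curves thus solve $x'=-\nabla h(x)-F'(x)^\top\mu$, each with its own bounded multiplier $\mu$.

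Both $F'(\gamma)(\gamma-\gamma_0)$ and $F'(\gamma_0)(\gamma-\gamma_0)$ equal $F(\gamma)+O(|\gamma-\gamma_0|^2)$. Therefore

$$(|\gamma-\gamma_0|^2)'=O(|\gamma-\gamma_0|^2+1/\xi),$$

and Gronwall's inequality gives $|\gamma-\gamma_0|^2=O(1/\xi)$ on all of $[0,2]$.

Projecting $\nabla f(\gamma)$ onto $\ker F'(\gamma)$ shows that $|\nabla f(\gamma)|\ge|\gamma_0'|-o(1)$. This completes (V1). The value of $f(\gamma(1))$ is now immediate, and the formula for $K$ follows from (2). □

Any other constant time horizon is obtained by scaling $f$. Here are three examples, with the start as in the standing assumptions.

**Rosenbrock's valley.** Let $f=(1-x_1)^2+\xi(x_2-x_1^2)^2$, and follow the floor from $x_1=a$ to $x_1=b$, where $a<b<1$ are fixed. By Theorem 9, as $\xi\to\infty$ the runtime is

$$\xi\int_a^b\frac{(1+4x^2)^2}{1-x}\,dx,$$

up to factors that depend on the rule only.

**A curved valley in high dimension.** Let $F_i=x_{2i-1}^2+x_{2i}^2-1$ for $i\le n/2$, so that the floor is a torus and $\|F'\|_F^2=2n$ on it. Let $n,\xi\to\infty$ and $\alpha=n^{-1/2}$. For every $h$ as above, the 1/5-rule needs $(8.488\ldots+o(1))\,\xi n$ steps per time unit of the gradient flow on the torus.

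**The function (1).** A constant number $b$ of halvings takes flow time $(b\ln2)/4$, so $K=(\frac14\ln2+o(1))\,b\xi n$. For $n,\xi\to\infty$, the 1/5-rule with $\alpha=n^{-1/2}$ needs $(0.3677\ldots+o(1))\,b\xi n$ steps. For $\xi=n^{\Theta(1)}$, every adaptation of isotropic mutations needs at least $(0.3580\ldots-o(1))\,b\xi n$.

## 6. Conclusion

On a bounded stretch of a narrow smooth valley, the (1+1) ES with the success rule follows the gradient line, and its runtime is proportional to the total mean curvature along that line. Under the hypotheses of Section 4, the factor depends only on the target success probability. The best target is $\Phi(-1)\approx0.159$, and Rechenberg's choice of $1/5$ is within 2.7% of every competing adaptation.

The factor differs from the one suggested by the sphere. The classical progress rate there is $2s(\varphi(s)-s\Phi(-s))/\kappa$ [5,19]. Integrating it along the gradient line would predict about $5.32K$ steps for the 1/5-rule, and a best target of about $0.27$. Informally, that formula counts the sideways part of each accepted mutation as a permanent loss, whereas in a narrow valley the walls return the search point to the floor.

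Our proofs do not cover stretches of growing length, the initial descent from far outside the valley, or the rule that adapts only once in $n$ steps. They also leave out the regime $D=\Theta(n)$, in which the accumulated sideways displacement is no longer small.
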